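\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Hard Instance for All Networks and All Data Placements in Decentralized Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much communication local updates can save in nonconvex empirical risk minimization when the network and the placement of the data are free to be chosen. We first determine the optimal dimension-free accuracy, up to logarithmic factors, for every time-varying directed network and every schedule of splitting, replicating and moving the samples. For $L$-smooth losses with initial gap $\Delta$, the optimal gradient norm is $\sqrt{L\Delta\Phi}$. Here $\Phi$ is the probability that a random sample is stored nowhere between two random points of an optimally weighted causal path. We then show that, for sufficiently high accuracy, a single random instance attains this bound on a whole family of networks and placements at once. The lower bound therefore holds even if the network and the placement are chosen after the losses have been seen. In particular, agents that each store an optimally chosen $99\%$ of the data need as many rounds as gradient descent, up to logarithmic factors. The lower bounds cover all randomized first-order algorithms with unrestricted messages. They rest on a smooth objective, of exponential dimension, that forces any algorithm to record in its iterates which samples it has used.
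\end{abstract}

\section{Introduction}

Training data are often stored on many machines, and exchanging messages can cost far more than local computation. We study $n$ agents that minimize the empirical risk
\begin{equation}\label{eq:problem}
 f(x):=\frac1M\sum_{j=1}^M F_j(x),\qquad x\in\mathbb R^p .
\end{equation}
Each sample loss $F_j$ is smooth and possibly nonconvex. An agent can evaluate only the losses of the samples that it stores.

Dong, Xia and Tao~\cite{dong} combine the Push--Pull method~\cite{pu} with recursive momentum and local updates. They reach an $\epsilon$-stationary point over a directed network in $\mathcal O(\epsilon^{-2})$ rounds, and note that this order agrees with the lower bound of~\cite{fedpd}. They also point to data heterogeneity as the reason why local updates may fail to pay off. However, $\epsilon^{-2}$ is already the round count of gradient descent, which makes no local updates.

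Lower bounds of this kind fix the agents first and then give them incompatible losses. A system designer works in the opposite order. The data come first, and the designer then decides how to split them, which samples to replicate or move, and how to connect the machines. On the usual hard instances, a different split removes the need for communication altogether. This leads to two questions. What accuracy does a given network and placement allow? Can a placement that is adapted to the losses do better? We answer the first question up to logarithmic factors, and show that at high accuracy the worst-case answer to the second is no.

\subsection{Related Work}

Communication lower bounds for convex problems were established in~\cite{as,scaman}, and for nonconvex problems in~\cite{fedpd,lu,patel}. Directed networks are treated in~\cite{liang}. These proofs assign alternate links of a chain function to two groups of agents. Tyurin and Richt\'arik~\cite{tyurin} obtain the optimal time complexity on each directed network when every agent has its own objective and only the average is smooth. The network then enters through its diameter. In all these bounds for heterogeneous data, the losses are built for a known assignment of data to agents.

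Several methods exploit the freedom to place data. One can share part of the data~\cite{zhao}, fit the topology to the data~\cite{lebars}, or split the data at random and use the similarity of local Hessians~\cite{spag}. Arjevani and Shamir~\cite{as} state that their lower bounds do not cover random splits. Indeed, for convex losses, random placement with some spare memory gives a polynomial saving in rounds~\cite{lee}. We are not aware of a published round lower bound for smooth optimization that holds for the best placement. The corresponding model in communication complexity is the best-partition model~\cite{ps}.

Our tools have several sources. The computational model is an oracle graph~\cite{graph} whose nodes have access to different samples. The upper bound uses a normalized incremental aggregated gradient method~\cite{iag}. The hard instance uses the chain and random-embedding approach of~\cite{carmon}, and its selection rule uses weighted majority~\cite{lw}. Losses that make particular gradient methods memorize their samples appear in~\cite{akl,ssk}. Adversaries that identify a data set through interaction appear in adaptive data analysis~\cite{hu}. Our main new ingredient is a fixed smooth objective that forces such memorization on every algorithm, without creating early stationary points.

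\subsection{Contributions and Organization}

We call a network together with a placement a \emph{system}. Both may vary with time. Our results are the following.
\begin{itemize}
\item We introduce a parameter $\Phi(\Sigma)$ of a system $\Sigma$ and prove that the optimal dimension-free gradient norm on $\Sigma$ is $\sqrt{L\Delta\Phi(\Sigma)}$, up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:each}). No connectivity, balance or periodicity is assumed.
\item We prove that one random instance is hard for all systems of a finite family simultaneously (Theorem~\ref{thm:all}). The required value of $L\Delta/\epsilon^2$ grows only with the logarithm of the size of the family.
\item On fixed networks that are undirected or store each sample once, the optimal number of rounds at high accuracy is $\widetilde\Theta(\bar D L\Delta/\epsilon^2)$. Here $\bar D$ is the mean round-trip distance from the best agent to the data. One instance gives this bound for all networks and placements (Corollary~\ref{cor:fixed}). Moving samples during the run gives at most a polylogarithmic gain over gradient descent, unless the number of moves is nearly its number of steps or some agent holds almost all the data (Corollary~\ref{cor:move}).
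\end{itemize}
The hard instances have dimension exponential in $L\Delta/\epsilon^2$. Our lower bounds therefore concern dimension-free guarantees. They do not exclude gains in moderate dimension or for structured losses.

Section~2 defines the model and the parameter $\Phi$. Section~3 gives the algorithm, Section~4 gives the lower bounds, and Section~5 concludes. The longer proofs are in the appendices.

\textit{Notation}: We write $[M]:=\{1,\ldots,M\}$ and $(z)_+:=\max\{z,0\}$. Inequalities between vectors are entrywise, and $\|a\|_1$ is the sum of the absolute values of the entries of $a$. The symbol $\lesssim$ hides absolute constants, and $C$ denotes a sufficiently large absolute constant that may change between statements.

\section{Preliminaries and Assumptions}

\begin{assumption}\label{ass:smooth}
Each $F_j$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
\end{assumption}

An \emph{instance} is a list of losses satisfying Assumption~\ref{ass:smooth}. We assume $M\ge2$ and
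\[
 \Gamma:=L\Delta/\epsilon^2\ge1 .
\]
The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

A \emph{system} $\Sigma$ with $R$ rounds consists of directed graphs $\mathcal G_1,\ldots,\mathcal G_R$ on the agents, all with self-loops, and a set $\mathcal S_v\subseteq[M]$ for each \emph{event} $v=(i,r)\in[n]\times\{0,\ldots,R\}$. The set $\mathcal S_v$ contains the samples stored by agent $i$ after round $r$. These sets may overlap and may change with $r$. Let $\preceq$ be the partial order generated by $(i,r-1)\preceq(i',r)$ for the edges $(i,i')$ of $\mathcal G_r$. Thus $u\preceq v$ means that information can travel from $u$ to $v$. A \emph{chain} is a sequence $v_1\preceq v_2\preceq\cdots$, with repetitions allowed.

\begin{assumption}\label{ass:alg}
The algorithm knows $\Sigma$, the problem parameters and $\nabla f(0)$, and has a shared random seed. At event $v$ it knows all queries and answers from the events $u\prec v$. It makes at most $Q$ adaptive queries $(x,j)$ with $j\in\mathcal S_v$, each returning $F_j(x)$ and $\nabla F_j(x)$. Its output is a function of the seed and all the answers. All these maps are measurable.
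\end{assumption}

The budget $Q$ is finite but arbitrary. There is no span condition and no limit on message length. Sending a sample itself is modeled as a change of the sets $\mathcal S_v$. Supplying $\nabla f(0)$ replaces one initial aggregation, which takes fewer than $n$ rounds on a fixed strongly connected network.

For $u\preceq v$, we say that $j$ is \emph{stored in $[u,v]$} if $j\in\mathcal S_w$ for some $u\preceq w\preceq v$. This means that a point known at $u$ can be pulled to a copy of sample $j$, and its gradient pushed to $v$. Let
\[
 \phi(u,v)=\phi(v,u):=\frac1M\,\bigl|\{j: j\text{ is not stored in }[u,v]\}\bigr| ,
\]
and define
\begin{equation}\label{eq:Phi}
 \Phi(\Sigma):=\min_{\mu}\ \sum_{u,v}\mu(u)\mu(v)\,\phi(u,v).
\end{equation}
The minimum is over probability measures supported on a chain. We define $\Phi_m(\Sigma)$ in the same way after replacing all values $\phi(u,v)<1/m$ by zero. Then $\Phi_m$ is nondecreasing in $m$, and $\Phi_m=\Phi$ for $m\ge M$.

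For a family of systems with at most $V$ events each, we put $\Lambda:=\log_2(4MV)$. A random instance \emph{defeats} a set of systems if the following holds for every algorithm satisfying Assumption~\ref{ass:alg}. With probability at least $3/4$ over the instance and the seed, the outputs satisfy $\|\nabla f(\hat x)\|\ge2\epsilon$ on all systems of the set simultaneously.

\section{Pulling and Pushing along a Chain}

\subsection{Algorithm Design}

Fix a chain $v_1\preceq\cdots\preceq v_K$. Set $x^{(0)}=0$. The iterate $x^{(k)}$ is formed at event $v_k$, so repeated events correspond to local updates. Let $\pi_j(k)$ be the largest $l\in[k-1]$ such that $j$ is stored in $[v_l,v_k]$, and let $\pi_j(k)=0$ if there is none. The updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
 z^{(k)}&=\nabla f(0)+\frac1M\sum_{j=1}^M\bigl(\nabla F_j(x^{(\pi_j(k))})-\nabla F_j(0)\bigr),\\
 x^{(k)}&=x^{(k-1)}-\eta\, z^{(k)}/\|z^{(k)}\| ,
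\end{aligned}
\end{equation}
with no move if $z^{(k)}=0$. Each term with $\pi_j(k)>0$ is computed at an event between $v_{\pi_j(k)}$ and $v_k$, and the other terms vanish. The output is drawn uniformly from $x^{(0)},\ldots,x^{(K-1)}$. A budget of $Q=2MK$ is enough.

\subsection{Convergence Analysis}

The mean age of the gradients in \eqref{eq:alg} is a sum of values of $\phi$. This gives the following guarantee.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:smooth} holds and $\Phi(\Sigma)\le1/(8\Gamma)$. Let $K=\lceil4\Gamma\rceil$ and $\eta=2\Delta/(K\epsilon)$. There is a chain, depending only on $\Sigma$ and $K$, for which \eqref{eq:alg} gives $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
Suppose that the network and placement are fixed and the chain stays at one agent. That agent sends its latest iterate down a shortest-path tree. Partial sums of gradients return along a second tree, similarly to~\cite{relay}. Each tree edge carries one vector per round.
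\end{remark}

\section{A Universal Lower Bound}

We first turn an arbitrary adaptive rule for requesting samples into a fixed instance. We then choose a rule that is hard for all systems of a family.

\subsection{Instance Design}

A \emph{rule} of length $T\ge1$ has \emph{prices} $c_1,\ldots,c_T\in[1,4M]$ and defines sets $\mathcal W_t\subseteq[M]^t$ of \emph{admissible words}. The set $\mathcal W_0$ contains the empty word. To each $h\in\mathcal W_{t-1}$ the rule assigns an \emph{offer} $E(h)\subseteq[M]$ with $|E(h)|\ge M/c_t$, and
\[
 \mathcal W_t:=\{hj: h\in\mathcal W_{t-1},\ j\in E(h)\}.
\]
A system \emph{carries} the word $j_1\cdots j_t$ if it has a chain $v_1\preceq\cdots\preceq v_t$ with $j_l\in\mathcal S_{v_l}$ for all $l$. We want an instance that can be solved only on systems that carry a word of $\mathcal W_T$.

The natural attempt gives each word its own direction and lets sample $j$ reveal $hj$ once $h$ is known. If these directions are orthogonal, averaging over $j$ shrinks the gradient by a factor $\sqrt{|E(h)|}$. We therefore start with correlated directions and make them orthogonal in $\mathcal O(\log M)$ stages. The difficulty is that these stages must not reveal the direction of any other word.

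\paragraph{Blocks.}
Let $J:=\lceil21\ln(4M)\rceil$. For $0\le l\le J$, put
\[
 \omega_l:=(M+1)^{1-l/J}/M,\qquad \tau_l:=\omega_l-1/M ,
\]
so that $\tau_0=1$ and $\tau_J=0$. For $1\le t\le T$, block $(t,l)$ is the space $\mathbb R^{\mathcal W_t}$ with coordinate vectors $e_w$ and inner product
\begin{equation}\label{eq:ip}
 \langle a,b\rangle:=\sum_{w\in\mathcal W_t}a_wb_w+\tau_l\sum_{h\in\mathcal W_{t-1}}\sigma_h(a)\sigma_h(b),
 \qquad \sigma_h(a):=\sum_{j\in E(h)}a_{hj}.
\end{equation}
Its \emph{scale} is $c_t^{1-l/J}c_{t+1}^{l/J}$, where $c_{T+1}:=1$. The root block $(0,J)$ is $\mathbb R^{\mathcal W_0}=\mathbb R$, with scale $c_1$. Number the blocks $k=0,\ldots,N$ in lexicographic order and call their scales $s_k$. Consecutive scales, and consecutive values of $\omega_l$, differ by a factor of at most $e^{1/21}<1.05$.

Norms, gradients and projections in a block refer to \eqref{eq:ip}. Nonnegative vectors have nonnegative inner products. We write $a^h$ for the restriction of $a$ to the words $hj$. These parts are orthogonal for different $h$.

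\paragraph{Links.}
Let $\theta:=10^{-4}$ and $\delta:=\theta M^{-T/2}$. For each sample $j$, a function $\psi_k^j$ joins blocks $k$ and $k+1$. Between $(t-1,J)$ and $(t,0)$ we use the \emph{sample link}
\begin{equation}\label{eq:sample}
 \psi^j(y,y'):=\frac1{24}\sum_{h\in\mathcal W_{t-1}:\,j\in E(h)}\frac{M}{|E(h)|}
 \bigl(\langle y,e_h\rangle+\langle y',e_{hj}\rangle-\delta\bigr)_+^2 .
\end{equation}
Between $(t,l)$ and $(t,l+1)$, let primes refer to the second block, and define
\[
 \mathcal D:=\Bigl\{(a,a'):\ a,a'\ge0,\ \ \|a\|\le1,\ \
 \sum_h\bigl(20\,\|(a-a')^h\|'+\sqrt{\omega_l}\,\sigma_h(a)\bigr)^2\le1\Bigr\}.
\]
Here all samples use the same \emph{relay link}
\begin{equation}\label{eq:relay}
 \psi^j(y,y'):=\max_{z\in\mathcal D}\Bigl\{\langle (y,y'),z\rangle-\frac\theta2\|z\|^2-\delta\|z\|_1\Bigr\},
\end{equation}
where pairs carry the direct-sum inner product. The set $\mathcal D$ forces $a'$ to be close to $a$, so the link passes a signal to the next block. It is also invariant under orthogonal projection onto the span of any set of words (Lemma~\ref{lem:D}). This is why the link reveals no new word.

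\paragraph{Losses.}
For $k\ge1$, let $U_k$ be independent uniformly random linear isometries from block $k$ into $\mathbb R^{p_0}$, where $p_0$ is chosen later. Let $U_0=1$. For $x=(x_0,\ldots,x_N)\in\mathbb R\times(\mathbb R^{p_0})^N$, put $y_k:=U_k^*x_k/s_k$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $B:=16M(1+3\sqrt{N+1})$. The unscaled losses are
\begin{equation}\label{eq:loss}
 \tilde F_j(x):=\sum_{k=0}^N\frac{\|x_k\|^2}{2s_k}-x_0-\chi\Bigl(\frac{\|x\|}{B}\Bigr)\Psi_j(x),
 \qquad \Psi_j(x):=\sum_{k=0}^{N-1}s_k\psi_k^j(y_k,y_{k+1}).
\end{equation}
We denote the averages over $j$ by $\tilde f$, $\bar\Psi$ and $\bar\psi_k$.

\subsection{Complexity Analysis}

\subsubsection{From Rules to Instances}

We first show that every nearly stationary point has a large component in the last block.

\begin{lemma}\label{lem:regular}
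Each $\tilde F_j$ is $L_0$-smooth for an absolute constant $L_0$, and
\[
 \tilde f(0)-\inf\tilde f\lesssim\log(2M)\sum_tc_t .
\]
If $\|\nabla\tilde f(x)\|\le\theta$, then $\|x\|<B$ and $\|y_N\|\ge1/3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

Next we bound what one query reveals. For a set $\mathcal K$ of admissible words, let $P_{\mathcal K}$ be the orthogonal projection, in every block, onto the span of $\{e_w:w\in\mathcal K\}$. Call $\mathcal K$ \emph{$j$-closed} if it contains the empty word, all prefixes of its words, and every admissible word $hj$ with $h\in\mathcal K$.

\begin{lemma}\label{lem:local}
Let $\mathcal K$ be $j$-closed and $\|y-P_{\mathcal K}y\|\le\rho:=\delta/(2M+2)$. Then every $\psi_k^j$ has the same value and gradient at $y$ as at $P_{\mathcal K}y$, and this gradient lies in the range of $P_{\mathcal K}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
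\end{proof}

Thus a query to sample $j$ can only append the letter $j$ to known words. The random embedding prevents an algorithm from guessing other words, which gives the following reduction.

\begin{lemma}\label{lem:compile}
Consider a rule with $\Gamma\ge C\log(2M)\sum_tc_t$ and a finite family $\mathfrak F$ of systems with at most $V$ events each. For every $Q$, there is a random instance of dimension at most $|\mathfrak F|VQ\,M^{\mathcal O(T)}$ that defeats the set of all $\Sigma\in\mathfrak F$ that carry no word of $\mathcal W_T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compile}.
\end{proof}

\subsubsection{Lower Bounds}

It remains to choose the rule. The rule sees only the letters, and does not know which system or which agent supplied them. It keeps weights on the candidate systems and offers samples that are likely to be out of reach. It does so at every resolution from $1$ to $m$, because small sets of distant samples also contribute to $\Phi$.

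\begin{lemma}\label{lem:rule}
Let $\mathfrak F$ contain at most $2^H$ systems with at most $V$ events each. Let $m\in[2,2M]$ be a power of two and let $Z\ge\max\{1,5H\}$ be an integer. There is a rule with $\sum_tc_t\lesssim Zm\Lambda^4$ such that every $\Sigma\in\mathfrak F$ that carries a word of $\mathcal W_T$ satisfies
\[
 \Phi_m(\Sigma)\le\frac{20\Lambda}{Zm}.
\]
If $Z=1$, the same bound holds for $\Phi(\Sigma)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

Lemmas~\ref{lem:compile} and~\ref{lem:rule} give the two main lower bounds. The first shows that Theorem~\ref{thm:upper} is optimal on every system, up to logarithmic factors.

\begin{theorem}\label{thm:each}
Let $\Sigma$ have at most $V$ events. If $\Phi(\Sigma)\ge C\Lambda^6/\Gamma$, then for every $Q$ there is a random instance that defeats $\{\Sigma\}$.
\end{theorem}

The second shows that the instance need not depend on the system.

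\begin{theorem}\label{thm:all}
Let $\mathfrak F$ contain at most $2^H$ systems with at most $V$ events each, and let $m\in[M]$. If
\begin{equation}\label{eq:threshold}
 \Gamma\ge C\Lambda^5m(H+1),
\end{equation}
then for every $Q$ there is one random instance that defeats
\[
 \bigl\{\Sigma\in\mathfrak F:\ \Phi_m(\Sigma)\ge C\Lambda^6/\Gamma\bigr\}.
\]
In both theorems the dimension is at most $VQ\,e^{\mathcal O(\Gamma)}$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:each} and~\ref{thm:all}]
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Take $m=M$, so that $\Phi_m=\Phi$. The algorithm fails on all the indicated systems at once. Hence it also fails when a planner selects one of them after seeing the losses and the random seed. This covers random shuffling, placements and topologies fitted to the data, and transfers decided during the run. Under \eqref{eq:threshold}, none of these improves by more than logarithmic factors on the worst-case guarantee of \eqref{eq:alg} for the selected system.
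\end{remark}

\begin{remark}
Some restriction on the size of the family is necessary. Consider one agent that stores one sample per round, with $R\ge M$. Any window of $\lfloor M/2\rfloor$ events misses half of the data. Splitting time into such windows and applying the Cauchy--Schwarz inequality gives $\Phi\gtrsim M/R$ for every schedule. With a random schedule, however, SPIDER~\cite{spider} attains $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ with $R=\mathcal O(M+\sqrt M\,\Gamma)$. So the conclusion of Theorem~\ref{thm:all} can fail for the family of all $M^{R+1}$ schedules.
\end{remark}

\subsubsection{Fixed Networks and Moving Data}

Call a system \emph{fixed} if it has one strongly connected graph and sample $j$ is stored throughout at a nonempty set $\mathcal N_j$ of agents. With $d$ denoting directed distance, define
\[
 \bar D:=\min_{i\in[n]}\ \frac1M\sum_{j=1}^M\bigl(d(i,\mathcal N_j)+d(\mathcal N_j,i)\bigr).
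\]

\begin{lemma}\label{lem:fixed}
A fixed system satisfies $\Phi\ge\bar D/(32\max\{R+1,n\})$. If its graph is undirected or each sample is stored once, then also $\Phi\le2\bar D/(R+1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{corollary}\label{cor:fixed}
Let $\Lambda_0:=\log_2(4nM\Gamma)$ and suppose $\Gamma\ge C\Lambda_0^6Mn(n+M)$. For every $Q$, one random instance defeats all fixed systems on $n$ agents with
\[
 R+1\le\frac{\bar D\,\Gamma}{C\Lambda_0^6}.
\]
Conversely, if the graph is undirected or each sample is stored once, then $\lceil16\bar D\Gamma\rceil$ rounds suffice on every instance.
\end{corollary}
\begin{proof}
Since $\bar D\le2n$, the systems in the first claim have $R+1\le2n\Gamma$. They form a family with $H\le n^2+nM+\Lambda_0$ and $\Lambda\le2\Lambda_0$, so \eqref{eq:threshold} holds with $m=M$. Each has $\bar D>0$, hence $\bar D\ge2/M$, and therefore $n\le\bar D\Gamma/(C\Lambda_0^6)$. Lemma~\ref{lem:fixed} gives $\Phi\ge C\Lambda_0^6/(32\Gamma)$, and Theorem~\ref{thm:all} applies when $C$ is large enough. The converse follows from Lemma~\ref{lem:fixed} and Theorem~\ref{thm:upper}.
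\end{proof}

\begin{remark}
On a complete network, $\bar D=2\varphi$, where $\varphi$ is the fraction of the data missing from the agent that stores the most. At high accuracy, one round with unlimited local updates is thus worth $\widetilde\Theta(1/\varphi)$ gradient steps. The choice of the stored samples does not matter.
\end{remark}

If every agent misses a constant fraction of the data, the accuracy requirement is milder, and we can also let the samples move.

\begin{corollary}\label{cor:move}
Let $m\in[M]$ and $V=n(R+1)$. Consider all $R$-round systems on the complete network in which every agent always misses at least $M/m$ samples. The initial placement is arbitrary, and at most $b$ insertions or deletions of samples occur afterwards. If
\[
 R+b+nM\le\frac{\Gamma}{Cm\Lambda^6},
\]
then for every $Q$ one random instance defeats all these systems.
\end{corollary}
\begin{proof}
There are at most $2^{nM}(1+nMR)^b$ such systems, so we may take $H=nM+b\Lambda$. A chain contains at most $R+1$ distinct events. The diagonal terms in \eqref{eq:Phi} therefore give $\Phi_m\ge1/(m(R+1))$. Apply Theorem~\ref{thm:all}.
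\end{proof}

The case $m=100$ and $b=0$ gives the claim about $99\%$ of the data. For constant $n$ and $m$, the bound applies as soon as $\epsilon$ is below $\sqrt{L\Delta/M}$ by a polylogarithmic factor.

\section{Conclusion}

The parameter $\Phi$ determines the optimal dimension-free accuracy of smooth nonconvex empirical risk minimization on every network and data placement, up to logarithmic factors. At high accuracy, one instance is hard for all fixed systems at once. The $\epsilon^{-2}$ communication barrier therefore persists under the best split of the data, and shuffling or replicating part of the data does not remove it. We leave open the exact logarithmic factors, the optimal form of \eqref{eq:threshold}, and whether the same results hold in polynomial dimension.

\appendix
\numberwithin{equation}{section}

\section{Supporting Lemma}

\begin{lemma}\label{lem:D}
Consider a relay link. Let $\mathcal K$ be any set of admissible words, and let $P$ and $P'$ be the corresponding projections in the two blocks.
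\begin{itemize}
\item[(i)] For all $a$, we have $\|a\|'\le\|a\|\le1.025\,\|a\|'$.
\item[(ii)] The set $\mathcal D$ is compact and convex. It contains $(a,a)$ whenever $a\ge0$ and $\|a\|\le1$. Every $(a,a')\in\mathcal D$ satisfies $\|a-a'\|'\le1/20$.
\item[(iii)] Let $a\ge0$ and $\ell:=\sum_{w\notin\mathcal K}a_w$. Then $Pa\ge0$, $\|a-Pa\|\le\sqrt2\,\ell$, and $\|a\|_1-\|Pa\|_1\ge\ell/(M+1)$. The same holds in the second block.
\item[(iv)] If $(a,a')\in\mathcal D$, then $(Pa,P'a')\in\mathcal D$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\tau,\omega$ and $\tau',\omega'$ for the parameters of the two blocks. We have
\begin{equation}\label{eq:split}
 \|a^h\|^2=\Bigl(\sum_ja_{hj}^2-\frac{\sigma_h(a)^2}{M}\Bigr)+\omega\,\sigma_h(a)^2 ,
\end{equation}
and the bracket is nonnegative by the Cauchy--Schwarz inequality. Since $\omega'\le\omega\le1.05\,\omega'$, this proves (i).

On the nonnegative orthant, the last constraint in $\mathcal D$ bounds a sum of squares of nonnegative convex functions. It implies $\|a-a'\|'\le1/20$, so $\mathcal D$ is convex and compact. By \eqref{eq:split}, $\sum_h\omega\,\sigma_h(a)^2\le\|a\|^2$, which completes (ii).

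Fix $h$. Let $q\le M$ be the number of words $hj$ in $\mathcal K$, and let $\ell_h$ be the sum of $a_{hj}$ over the other words $hj$. Then
\begin{equation}\label{eq:proj}
 (Pa)_{hj}=a_{hj}+\frac{\tau\ell_h}{1+\tau q}\quad(hj\in\mathcal K),
 \qquad \sigma_h(a)-\sigma_h(Pa)=\frac{\ell_h}{1+\tau q}.
\end{equation}
Indeed, the first formula implies the second, and together they give $\langle a-Pa,e_{hj}\rangle=0$ for $hj\in\mathcal K$. Since $0\le\tau\le1$, the first and third claims of (iii) follow. The second holds because $Pa$ is at least as close to $a$ as the restriction of $a$ to $\mathcal K$, and $\|e_w\|\le\sqrt2$.

By \eqref{eq:proj}, the vector $(P-P')a^h$ equals $\ell_h(\tau-\tau')/((1+\tau q)(1+\tau'q))$ on $q$ coordinates and is zero elsewhere. Hence, for $a\ge0$,
\[
 \|(P-P')a^h\|'=\frac{\ell_h(\tau-\tau')}{1+\tau q}\sqrt{\frac q{1+\tau'q}}
 \le\frac{\ell_h}{1+\tau q}\cdot\frac{\omega-\omega'}{\sqrt{\omega'}}
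 \le\frac{\sqrt\omega}{20}\bigl(\sigma_h(a)-\sigma_h(Pa)\bigr).
\]
Write $Pa-P'a'=P'(a-a')+(P-P')a$. Since $P'$ is a contraction on each part, we obtain
\[
 20\|(Pa-P'a')^h\|'+\sqrt\omega\,\sigma_h(Pa)\le20\|(a-a')^h\|'+\sqrt\omega\,\sigma_h(a).
\]
The other constraints of $\mathcal D$ are preserved by (iii) and $\|Pa\|\le\|a\|$. This proves (iv).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Draw $K$ independent events from a minimizer of \eqref{eq:Phi} and sort them. The expectation of $2\sum_{l<k}\phi(v_l,v_k)$ is $K(K-1)\Phi(\Sigma)$. Fix a chain for which this sum is at most $K^2\Phi(\Sigma)$.

Sample $j$ is missing from $[v_l,v_k]$ exactly for $l=\pi_j(k)+1,\ldots,k-1$, among the indices $l<k$. Each step has length at most $\eta$. Smoothness therefore gives
\[
 \varepsilon_k:=\|z^{(k)}-\nabla f(x^{(k-1)})\|\le\frac{L\eta}{M}\sum_j\bigl(k-1-\pi_j(k)\bigr)=L\eta\sum_{l<k}\phi(v_l,v_k).
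\]
If $z^{(k)}\ne0$, the inner product of $\nabla f(x^{(k-1)})$ with $z^{(k)}/\|z^{(k)}\|$ is at least $\|\nabla f(x^{(k-1)})\|-2\varepsilon_k$. Thus
\[
 f(x^{(k)})\le f(x^{(k-1)})-\eta\|\nabla f(x^{(k-1)})\|+2\eta\varepsilon_k+L\eta^2/2 .
\]
This also holds if $z^{(k)}=0$, since then $\varepsilon_k=\|\nabla f(x^{(k-1)})\|$. Summing over $k$ yields
\[
 \mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{K\eta}+LK\eta\,\Phi(\Sigma)+\frac{L\eta}2\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon .
\]
\qed

\section{Proofs for the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\emph{Smoothness.} All links are convex and nonnegative, and they vanish at the origin together with their gradients. A relay link is the conjugate of a $\theta$-strongly convex function. It is therefore $1/\theta$-smooth, and its gradient is the maximizer in \eqref{eq:relay}.

In a sample link, the vectors $(e_h,e_{hj})$ have squared norm $3$ and are orthogonal for different $h$. Hence $\psi^j$ is $(c_t/4)$-smooth. Its average
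\[
 \bar\psi(y,y')=\frac1{24}\sum_h\frac1{|E(h)|}\sum_{j\in E(h)}\bigl(\langle y,e_h\rangle+\langle y',e_{hj}\rangle-\delta\bigr)_+^2
\]
is $(1/4)$-smooth.

Both blocks of this sample link have scale $c_t$. All scales are at least $1$, and consecutive scales are comparable. So every term of $\Psi_j$ is $\mathcal O(1)$-smooth in $x$. Each block occurs in at most two terms, and thus $\Psi_j$ is $\mathcal O(1)$-smooth. On $\|x\|\le2B$ it follows that $\Psi_j\lesssim B^2$ and $\|\nabla\Psi_j\|\lesssim B$. The first two derivatives of $\chi(\|x\|/B)$ are $\mathcal O(1/B)$ and $\mathcal O(1/B^2)$. The product rule shows that $\tilde F_j$ is $\mathcal O(1)$-smooth.

\emph{Gap and large points.} By Lemma~\ref{lem:D}, the two components of a relay gradient have norms at most $1$ and $1.05$. Each block belongs to at most one sample link. Using convexity and $\|y_k\|\le\|x_k\|/s_k$, we get
\[
 0\le\bar\Psi(x)\le\langle\nabla\bar\Psi(x),x\rangle,\qquad
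 \langle\nabla\bar\Psi(x),x\rangle+|x_0|\le\sum_k\Bigl(\frac{\|x_k\|^2}{4s_k}+3\|x_k\|\Bigr).
\]
Since $0\le\chi\le1$ and $\chi'\le0$, it follows that
\begin{equation}\label{eq:coercive}
 \min\bigl\{\tilde f(x),\langle\nabla\tilde f(x),x\rangle\bigr\}\ge\sum_k\Bigl(\frac{\|x_k\|^2}{4s_k}-3\|x_k\|\Bigr).
\end{equation}
The right side is at least $-9\sum_ks_k$. Also $\tilde f(0)=0$ and $\sum_ks_k\lesssim J\sum_tc_t$, which proves the gap bound. Because $s_k\le4M$, the right side of \eqref{eq:coercive} is at least $\|x\|$ when $\|x\|\ge B$. At such points $\|\nabla\tilde f(x)\|\ge1$.

\emph{Propagation.} Now let $\|\nabla\tilde f(x)\|\le\theta$, so that $\|x\|<B$. Then $U_k^*\nabla_{x_k}\tilde f(x)=y_k-g_k$, where
\[
 g_k:=\nabla_1\bar\psi_k(y_k,y_{k+1})+\frac{s_{k-1}}{s_k}\nabla_2\bar\psi_{k-1}(y_{k-1},y_k).
\]
For $k=0$ the second term is replaced by $1$, and for $k=N$ the first term is absent. Thus $\|y-g\|\le\theta$. Both terms of $g_k$ are nonnegative vectors, so $\|g_k\|$ is at least the norm of either one. In particular $\|g_0\|\ge1$.

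Suppose link $k$ is a sample link and $\|g_k\|\ge2/5$. The vector $a:=\nabla_2\bar\psi_k(g_k,g_{k+1})$ satisfies $\sigma_h(a)\ge((g_k)_h-\delta)_+/12$. Since $\tau_0=1$, $\tau_J=0$, and there are at most $M^T$ words $h$, we have $\|a\|\ge(\|g_k\|-\theta)/12$. Passing from $g$ to $y$ by smoothness gives
\[
 \|g_{k+1}\|\ge\frac{2/5-\theta}{12}-\frac\theta4\ge\frac1{40}.
\]

Suppose link $k$ is a relay link and $\|g_k\|\ge1/40$. Let $G:=\max\{\|g_k\|,\|g_{k+1}\|'\}$. Let $\xi\ge0$ be the multiple with $\|\xi\|=1$ of a vector attaining this maximum. Then $(\xi,\xi)\in\mathcal D$ and $\delta\|\xi\|_1\le\theta$. By Lemma~\ref{lem:D}(i),
\[
 \langle g_k,\xi\rangle+\langle g_{k+1},\xi\rangle'\ge0.975\,G .
\]
Let $(a,a')$ be the maximizer in \eqref{eq:relay} at $(y_k,y_{k+1})$. Comparing it with $(\xi,\xi)$ gives
\[
 (G+\theta)\bigl(\|a\|+\|a'\|'\bigr)\ge\bar\psi_k(y_k,y_{k+1})\ge0.975\,G-5\theta .
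\]
As $G\ge1/40$, we obtain $\|a\|+\|a'\|'\ge0.95$. Lemma~\ref{lem:D} also gives $\|a\|\le1.025(\|a'\|'+0.05)$. Hence $\|a'\|'\ge0.44$ and $\|g_{k+1}\|'\ge0.44/1.05\ge2/5$.

Every sample link is followed by a relay link. Induction gives $\|g_N\|\ge2/5$, and so $\|y_N\|\ge1/3$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $P=P_{\mathcal K}$, and restrict $y$ to the two blocks of the link.

For a relay link, take $z\in\mathcal D$ and let $\ell$ be the sum of its entries outside $\mathcal K$. By Lemma~\ref{lem:D}, $Pz\in\mathcal D$. Replace $z$ by $Pz$ in \eqref{eq:relay}. The linear term changes by
\[
 \langle y-Py,Pz-z\rangle\ge-\sqrt2\rho\ell .
\]
The quadratic term does not decrease. The last term increases by at least $\delta\ell/(M+1)=2\rho\ell$. So the maximizer has $\ell=0$, both at $y$ and at $Py$. On vectors with $\ell=0$ the two objectives coincide, which proves the claim.

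For a sample link, consider the term of a word $h$ with $j\in E(h)$. If $h\in\mathcal K$, then $hj\in\mathcal K$, so $(e_h,e_{hj})$ lies in the range of $P$ and the claim holds for this term. If $h\notin\mathcal K$, no extension of $h$ lies in $\mathcal K$. Since $\tau_J=0$, this gives $P(e_h,e_{hj})=0$. Then $|\langle y,(e_h,e_{hj})\rangle|\le\sqrt3\rho<\delta$. The term and its gradient vanish at both points. \qed

\subsection{Proof of Lemma~\ref{lem:compile}}\label{app:compile}

We first work with the losses \eqref{eq:loss}. The vector $\nabla\tilde f(0)=(-1,0,\ldots,0)$ does not depend on $U:=\bigoplus_kU_k$.

Fix $\Sigma\in\mathfrak F$. For an event $v$, let $\mathcal K_v$ consist of the empty word and all admissible words carried by chains of events $\preceq v$. This set is $j$-closed for every $j\in\mathcal S_v$, and $\mathcal K_u\subseteq\mathcal K_v$ when $u\preceq v$. Let $P_v$ be its projection, and let $P_*$ be the projection for $\bigcup_v\mathcal K_v$.

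Define an \emph{ideal run}, in which the queries at $v$ are answered using \eqref{eq:loss} with $y$ replaced by $P_vy$. These answers depend on $U$ only through $UP_v$. By induction along $\preceq$, each query at $v$ in the ideal run is a function of the seed and $UP_v$. The output is a function of the seed and $UP_*$.

Let $x$ be one of these queries or the output, and let $P$ be the corresponding projection. Condition on the seed and $UP$. On the kernel of $P$, each $U_k$ is then a uniformly random isometry into the orthogonal complement of the range of $U_kP$. Each block has dimension at most $M^T$ and scale at least $1$. Therefore
\[
 \mathbb E\bigl[\|y-Py\|^2\bigm|\text{seed},UP\bigr]\le\frac{M^T}{p_0-M^T}\,\|x\|^2 .
\]
Call $x$ \emph{bad} if $\|x\|\le2B$ and $\|y-Py\|>\rho$. Choose
\[
 p_0:=M^T+\bigl\lceil16\,|\mathfrak F|(VQ+1)B^2M^T/\rho^2\bigr\rceil .
\]
By Markov's inequality and a union bound, with probability at least $3/4$ no query or output is bad in the ideal run on any $\Sigma\in\mathfrak F$.

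On this event, every ideal answer equals the true answer. For $\|x\|\le2B$ this is Lemma~\ref{lem:local}. For $\|x\|>2B$, the cutoff removes all dependence on $U$. So the true and ideal runs coincide. If $\Sigma$ carries no word of $\mathcal W_T$, then $P_*$ vanishes on the last block. The output then has $\|\hat x\|>2B$ or $\|y_N\|\le\rho$. In both cases, Lemma~\ref{lem:regular} gives $\|\nabla\tilde f(\hat x)\|>\theta$.

Finally, let $\alpha:=2\epsilon L_0/(L\theta)$ and $F_j(x):=(L\alpha^2/L_0)\tilde F_j(x/\alpha)$. These losses are $L$-smooth, and $\nabla f(x)=(2\epsilon/\theta)\nabla\tilde f(x/\alpha)$. Their initial gap is $\mathcal O(\epsilon^2L^{-1}\log(2M)\sum_tc_t)$, which is at most $\Delta$ when $C$ is large enough. The dimension $1+Np_0$ satisfies the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

Let $\lambda:=\log_2(2m)\le\Lambda$ and $A:=2\lambda\lceil\ln(2mV^2)\rceil+2\lesssim\Lambda^2$. The prices are $c_t:=\gcd(t,2m)\le4M$. Ties below are broken in a fixed way.

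\emph{Tests.} Let $w$ divide $m$. A \emph{test of resolution $w$} occupies $Aw$ consecutive positions of the word. It starts with a positively weighted list of subsets of $[M]$. Each set has size at least $M/w$, and the total weight is at most $V^2$. The test deletes only sets that contain one of its letters. We choose the offers so that the remaining weight is at most $1/(2m)$.

If the list is empty, offer $[M]$. Otherwise let $q_j$ be the weighted fraction of listed sets that contain $j$. For $z\in(0,1]$, let $q^*(z)$ be the $\lceil zM\rceil$th largest of these numbers. Since $q^*$ is nonincreasing and at most $1$,
\[
 \frac1w\le\int_0^1q^*(z)\,dz\le\frac1{2w}+\sum_{c\in\{2,4,8,\ldots,2w\}}\frac{q^*(1/c)}{c}.
\]
The sum runs over at most $\lambda$ powers of two. So one of them satisfies $q^*(1/c)\ge c/(2w\lambda)$.

Offer $[M]$, leaving the list unchanged, until the position $t$ is divisible by $c$. At that position, offer the $\lceil M/c\rceil$ samples with the largest $q_j$. This is allowed because $c_t\ge c$. Delete the sets that contain the chosen letter, and repeat.

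One repetition uses at most $c\le2w$ positions and multiplies the weight by at most $\exp(-c/(2w\lambda))$. Unless the list becomes empty, the completed repetitions cover at least $(A-2)w$ positions. The final weight is therefore at most $V^2\exp(-(A-2)/(2\lambda))\le1/(2m)$.

\emph{Periods.} The word consists of $Z$ periods. A period consists of $m$ tests with resolutions $\gcd(i,m)$, $i=1,\ldots,m$. Since $m$ has $\lambda$ divisors and $2m$ has $\lambda+1$,
\[
 T\le ZAm\lambda,\qquad \sum_tc_t\le(\lambda+1)T\lesssim Zm\Lambda^4 .
\]

The rule keeps a counter $\gamma(\Sigma)$ for each $\Sigma\in\mathfrak F$, initially zero. At the start of a period, let $\nu$ be the probability distribution proportional to $2^{-\gamma(\Sigma)}$. The list for a test of resolution $w$ has one entry for each $\Sigma$ and each pair $u\preceq v$ in $\Sigma$ with $\phi(u,v)\ge1/w$. The entry is the set of samples not stored in $[u,v]$, and its weight is $\nu(\Sigma)$. The period is \emph{good for $\Sigma$} if no entry of $\Sigma$ survives any of its tests. In that case $\gamma(\Sigma)$ increases by one.

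The systems for which a period is not good have $\nu$-measure at most $m/(2m)=1/2$. So $\sum_\Sigma2^{-\gamma(\Sigma)}$ is multiplied by at most $3/4$ in each period. At the end of any admissible word, every $\Sigma\in\mathfrak F$ satisfies $2^{-\gamma(\Sigma)}\le2^H(3/4)^Z$. Hence
\begin{equation}\label{eq:good}
 \gamma(\Sigma)\ge0.4Z-H\ge Z/5 .
\end{equation}

\emph{Bounding $\Phi_m$.} Suppose $\Sigma$ carries a word of $\mathcal W_T$, and fix a chain carrying it. Number the tests in the periods good for $\Sigma$ consecutively by $1,\ldots,K$, where $K:=m\gamma(\Sigma)$. Test $i$ has resolution $\gcd(i,m)$. Let $u_i$ be the event that carries its last letter.

Take $l<k$, and let $w$ be the largest power of two not exceeding $\min\{k-l,m\}$. One of the tests $l+1,\ldots,k$ has resolution at least $w$, and all its letters are stored in $[u_l,u_k]$. If $\phi(u_l,u_k)\ge1/w$, the entry of this pair would be listed in that test and would never be deleted. This is impossible in a good period. Therefore
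\[
 \phi(u_l,u_k)<\frac2{k-l}\quad\text{if }k-l<m,\qquad
 \phi(u_l,u_k)<\frac1m\quad\text{if }k-l\ge m .
\]
Pairs of the second kind contribute nothing to $\Phi_m$, and they do not occur when $Z=1$. Giving weight $1/K$ to each $u_i$ and using \eqref{eq:good}, we obtain
\[
 \Phi_m(\Sigma)\le\frac1K\Bigl(1+4\sum_{i=1}^{m-1}\frac1i\Bigr)\le\frac{4\lambda}{K}\le\frac{20\Lambda}{Zm}.
\]
When $Z=1$, the same computation bounds $\Phi(\Sigma)$. \qed

\subsection{Proof of Theorems~\ref{thm:each} and~\ref{thm:all}}\label{app:main}

There is an absolute constant $C_1\ge1$ such that the rule of Lemma~\ref{lem:rule} meets the hypothesis of Lemma~\ref{lem:compile} whenever
\[
 Zm\le X:=\Gamma/(C_1\Lambda^5).
\]
We choose $Z$ and $m$ with $X/2\le Zm\le X$. The bound in Lemma~\ref{lem:rule} is then at most $40C_1\Lambda^6/\Gamma$.

For Theorem~\ref{thm:all}, round $\max\{m,2\}$ up to a power of two. This at most doubles $m$ and does not decrease $\Phi_m$. Take $Z=\lfloor X/m\rfloor$. By \eqref{eq:threshold}, $Z\ge\max\{1,5H\}$. If $C>40C_1$, the systems in the theorem carry no word of $\mathcal W_T$, and Lemma~\ref{lem:compile} applies.

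For Theorem~\ref{thm:each}, take $\mathfrak F=\{\Sigma\}$ and $H=0$. Since $\Phi\le1$, the hypothesis gives $X\ge2$. Let $m_*$ be the least power of two with $m_*\ge M$. If $X\ge m_*$, take $m=m_*$ and $Z=\lfloor X/m\rfloor$, so that $\Phi_m=\Phi$. Otherwise take $Z=1$ and let $m$ be the largest power of two not exceeding $X$. In both cases Lemma~\ref{lem:rule} bounds $\Phi$ itself, and we conclude as before.

The dimension bound follows from $T\log M\lesssim\Gamma$ and $H\lesssim\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

For the upper bound, let agent $i$ attain $\bar D$ and let $\mu$ be uniform on $(i,0),\ldots,(i,R)$. Put $d_j:=d(i,\mathcal N_j)+d(\mathcal N_j,i)$. Under either hypothesis, one copy of sample $j$ attains both distances. So $j$ is stored between $(i,r)$ and $(i,r')$ whenever $|r-r'|\ge d_j$. For independent uniform $r$ and $r'$, this fails with probability at most $2d_j/(R+1)$. Averaging over $j$ proves the bound.

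For the lower bound, we may assume $R+1\ge n$, because adding rounds cannot increase $\Phi$. Let $\mu$ be supported on a chain. Distinct events of a chain have distinct rounds, so we regard $\mu$ as a measure on $\{0,\ldots,R\}$. Call $r$ \emph{forward-light} if
\[
 \mu([r,r+s))<\frac{s}{8(R+1)}\quad\text{for some }s\in[R+1].
\]
Select such a window for the first forward-light round, then for the first one not yet covered, and so on. These windows are disjoint and lie in $[0,2(R+1))$. Hence the forward-light rounds have measure at most $1/4$. The same argument applies to the backward windows $(r-s,r]$. So, with probability at least $1/2$, an event $u=(i,r)$ drawn from $\mu$ is light in neither direction.

Sample $j$ is missing from $[u,v]$ when the round of $v$ lies in $[r,r+d(i,\mathcal N_j))$. It is missing from $[v,u]$ when that round lies in $(r-d(\mathcal N_j,i),r]$. All distances are below $R+1$. For an event $u$ that is not light, averaging the forward and backward estimates gives
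\[
 \sum_v\mu(v)\phi(u,v)\ge\frac1{2M}\sum_j\frac{d(i,\mathcal N_j)+d(\mathcal N_j,i)}{8(R+1)}\ge\frac{\bar D}{16(R+1)} .
\]
Averaging over $u$ completes the proof. \qed

\end{document}
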